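# A short proof of model selection consistency for Laplace power-expected-posterior priors in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace power-expected-posterior (LPEP) prior of Porwal and Rodriguez is a default prior for variable selection, obtained by averaging Gaussian densities over imaginary training samples. Their main theorem states that, in logistic regression, the unit information version of this prior selects the true model consistently. We give a short, self-contained proof under the same assumptions. It rests on one deterministic inequality for the log-likelihood, applied once to the imaginary sample and once to the observed sample, and it uses only Taylor's formula, convexity and Chebyshev's inequality. The argument bounds the posterior probability of the wrong models for every data set. This bound also yields the rate $n^{-1/2}$ and almost sure consistency.

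## 1 Introduction

Bayesian variable selection in generalized linear models requires a prior on the coefficients of every candidate model, and these priors are usually chosen by a default rule. Proposals include mixtures of $g$-priors (Li & Clyde, 2018), power-expected-posterior priors (Fouskakis et al., 2018) and the LPEP priors of Porwal & Rodriguez (2021, 2024). A basic requirement for any such rule is that the posterior probability of the true model tend to one. For the unit information LPEP in logistic regression, this is Theorem 4 of Porwal & Rodriguez (2021). We refer to that preprint as PR, and all our comparisons are with that version.

The proof in PR reduces the Bayes factor to Schwarz's criterion. It relies on a Laplace expansion of each marginal likelihood (Tierney & Kadane, 1986), on the limit theory of maximum likelihood estimators in correct and misspecified models (Fahrmeir & Kaufmann, 1985; Fahrmeir, 1990), and on the orders of likelihood ratio statistics (Li & Clyde, 2018). It must then control an average, over imaginary samples, of the remaining determinants and quadratic forms. General consistency theorems are also available, but they too go through Laplace approximations (Barber et al., 2016; Rossell & Rubio, 2023), or through entropy conditions and tests (Ghosal et al., 2008). Their hypotheses on the prior would still have to be checked for the LPEP, which changes with $n$.

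In this paper we prove the theorem without any of these results. We bound the likelihood ratio by a single exponential function centered at the true parameter. The bound holds on the whole parameter space, so it serves all models at once, and no model is ever fitted to the observed data. Given its success probability, an imaginary sample is itself a logistic regression sample. The same bound therefore controls the prior and disposes of separation.

Several ingredients have precedents. Using convexity to obtain an exponential envelope for a likelihood is an idea found in Hjort & Pollard (1993, Lemma 2 and Section 4B), whose envelope is centered at the maximum likelihood estimator. The closest work is Barber et al. (2016). Their inequality (3.2), taken from Barber & Drton (2015), is of the same kind as the upper bound in our Lemma 1, and their Theorem 2 assumes prior bounds like those we prove in Lemma 2. Bounds on marginal likelihoods in terms of the score at the true parameter appear, for product priors, in Li & Lu (2026). The principle that larger models lose because they put less prior mass near the truth is standard (e.g., see Ghosal et al., 2008). Our contribution is to reduce the whole proof, including the analysis of the LPEP prior, to one elementary inequality.

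Section 2 recalls the prior. Section 3 states the theorem and the two lemmas behind it, and Section 4 discusses their scope. The complete proof is in Appendices A to C. Appendix D treats two variants of the prior.

## 2 The LPEP prior for logistic regression: A brief review

Let $X$ be the design matrix with rows $x_i^T=(1,x_{i,1},\dots,x_{i,p})$, $i=1,\dots,n$, and let $\psi(s)=\log(1+e^s)$. The log-likelihood of $y\in\{0,1\}^n$ is

$$
\ell_y(\beta)=\sum_{i=1}^n\left[y_i\,x_i^T\beta-\psi(x_i^T\beta)\right],\qquad \beta\in\mathbb R^{p+1}.
$$

Its Hessian does not depend on $y$ and equals $-nJ(\beta)$, where

$$
J(\beta)=\frac1n\sum_{i=1}^n\psi''(x_i^T\beta)\,x_ix_i^T .
$$

In particular, $\ell_y$ is strictly concave when $X$ has full column rank.

We identify a model $\gamma\in\{1\}\times\{0,1\}^p$ with the subspace $S_\gamma=\{\beta:\beta_j=0\text{ whenever }\gamma_j=0\}$, of dimension $d_\gamma$. Integrals over $S_\gamma$ are with respect to its own Lebesgue measure. We write $J_\gamma$ for the corresponding principal submatrix of $J$, and $\hat\beta_\gamma(y)$ for the maximizer of $\ell_y$ on $S_\gamma$ when it exists.

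An imaginary sample $y^*$ is generated by drawing $t\sim\mathrm{Beta}(\tfrac12,\tfrac12)$ and then $y_1^*,\dots,y_n^*$ independently from $\mathrm{Bernoulli}(t)$. Let $\tilde m$ be the law of $y^*$. Let $A$ be the set of samples for which $\hat\beta_\gamma(y^*)$ exists for every $\gamma$, and let $m^*=\tilde m(\,\cdot\mid A)$. The unit information LPEP is the density on $S_\gamma$ given by

$$
\pi_\gamma(\beta)=\sum_{y^*\in A}m^*(y^*)\;\phi\!\left(\beta\;\middle|\;\hat\beta_\gamma(y^*),\;J_\gamma\big(\hat\beta_\gamma(y^*)\big)^{-1}\right),\tag{1}
$$

where $\phi(\cdot\mid\mu,\Sigma)$ is the Gaussian density on $S_\gamma$. The covariance matrix in (1) is $\delta H_\gamma(y^*)^{-1}$, with power parameter $\delta=n$ and with $H_\gamma(y^*)$ the observed information, as defined in Section 3 of PR. (The formula for $H_\gamma$ displayed in their Section 4 has weights $1/\psi''$ in place of $\psi''$. Appendix D covers that reading too.)

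Given a fixed prior $f$ on the models,

$$
\Pr(\gamma\mid y)\propto f(\gamma)\int_{S_\gamma}e^{\ell_y(\beta)}\pi_\gamma(\beta)\,d\beta .
$$

## 3 Model selection consistency

We use the regularity conditions of PR (their Appendix D). Random covariates are handled by conditioning on them.

1. The number $p$ is fixed, and the $y_i$ are independent with $y_i\sim\mathrm{Bernoulli}(\psi'(x_i^T\beta_T))$. The true model $\gamma_T$ is the smallest model containing $\beta_T$, and $f(\gamma_T)>0$.
2. There is a constant $B$ such that $\|x_i\|\le B$ for all $i$. Because of the intercept, $B\ge1$.
3. There is a constant $\lambda>0$ such that $n^{-1}X^TX\succeq\lambda I$ for all large $n$.

Throughout, constants and the meaning of "large $n$" may depend on $p$, $\beta_T$, $f$ and the covariate sequence, but never on $y$.

The responses enter the argument only through the size of the score,

$$
Z(y,\alpha)=1+n^{-1/2}\,\|\nabla\ell_y(\alpha)\| .
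$$

If $y$ is generated with coefficient vector $\alpha$, then $\nabla\ell_y(\alpha)=\sum_i(y_i-\mathsf Ey_i)x_i$, so that $\mathsf E\|\nabla\ell_y(\alpha)\|^2\le nB^2/4$. Chebyshev's inequality gives

$$
\mathsf P\{Z(y,\alpha)>1+kB\}\le\frac1{4k^2}\qquad\text{for all }k>0.\tag{2}
$$

**Theorem 1.** *Under conditions 1–3, there is a constant $C$ such that, for all large $n$ and every $y\in\{0,1\}^n$,*

$$
\Pr(\gamma\ne\gamma_T\mid y)\le n^{-1/2}\exp\{C\,Z(y,\beta_T)^2\}.\tag{3}
$$

*Consequently $\Pr(\gamma=\gamma_T\mid y)\to1$ in probability, with error $O_P(n^{-1/2})$. The convergence also holds almost surely.*

Convergence in probability is the conclusion reached in the proof of Theorem 4 of PR. Our proof, given in Appendix C, combines the next two lemmas.

### 3.1 An envelope for the likelihood

Set $R=\|\beta_T\|+3$ and $c=\lambda\psi''(BR)/2$. The function $\psi''(s)$ takes values in $(0,\tfrac14]$ and is a decreasing function of $|s|$. Conditions 2 and 3 therefore give, for large $n$,

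$$
J(\beta)\preceq B^2I\ \text{ for all }\beta,\qquad J(\beta)\succeq 2cI\ \text{ for }\|\beta\|\le R.\tag{4}
$$

Concavity turns this local curvature into a global bound.

**Lemma 1.** *Let $n$ be large, let $\|\alpha\|\le R-1$, and let $y\in\{0,1\}^n$ satisfy $Z=Z(y,\alpha)\le c\sqrt n$. Then, for every $\beta\in\mathbb R^{p+1}$, with $r=\sqrt n\,\|\beta-\alpha\|$,*

$$
-Zr-B^2r^2\;\le\;\ell_y(\beta)-\ell_y(\alpha)\;\le\;\frac{Z^2}{c}-r .
$$

The proof is in Appendix A.

### 3.2 Bounds on the prior

We need no limit for the prior, only two bounds that are uniform in $n$. Since (1) is a sum of positive terms, the lower bound requires only that a fixed fraction of the imaginary samples be well behaved.

**Lemma 2.** *There is a constant $a>0$ such that, for all large $n$, the set $A$ is nonempty and, for every $\gamma$ and every $\beta\in S_\gamma$,*

$$
\pi_\gamma(\beta)\le B^{p+1},\qquad\text{and}\qquad \pi_\gamma(\beta)\ge a\ \text{ if }\|\beta\|\le R .
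$$

The proof, in Appendix B, applies Lemma 1 to $y^*$.

## 4 Discussion

The proof shows that consistency comes from a comparison of volumes. The likelihood is concentrated within distance of order $n^{-1/2}$ of $\beta_T$. A model containing $\beta_T$ gives this region prior mass of order $n^{-d_\gamma/2}$, and any other model misses it. The smallest model containing $\beta_T$ therefore wins.

Working with bounds also avoids a difficulty in the original argument. Appendices C and D of PR use the assertion that $\hat\beta_\gamma(y^*)$, or a quadratic form in it, tends to zero under $m^*$. This fails, because the fitted intercept follows the random variable $\log\{t/(1-t)\}$. Indeed, restrict the event in Appendix B below to $t\le1/3$. Lemma 1 then places the intercept below $-\log2+O(n^{-1/2})$ with probability bounded away from zero. Our proof uses neither that assertion nor the intrinsic prior derived from it, and it does not need $n^{-1}X^TX$ to converge.

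Like Theorem 4 of PR, our result concerns fixed $p$. It extends to the robust LPEP (Appendix D). We make no claim for the hyper-$g/n$ version, whose density can be unbounded.

## Appendix A. Proof of Lemma 1 (Likelihood envelope)

Write

$$
\ell_y(\beta)-\ell_y(\alpha)=\nabla\ell_y(\alpha)^T(\beta-\alpha)-D(\beta).
$$

The linear term is at most $(Z-1)r$ in absolute value. The function $D$ is convex with $D(\alpha)=0$. By Taylor's formula, $D(\beta)=\frac n2(\beta-\alpha)^TJ(\xi)(\beta-\alpha)$ for some $\xi$ on the segment from $\alpha$ to $\beta$. Hence (4) gives

$$
0\le D(\beta)\le B^2r^2\ \text{ always},\qquad D(\beta)\ge cr^2\ \text{ if }r\le\sqrt n .
$$

The lower bound of the lemma follows.

For the upper bound, put $\rho=Z/c\le\sqrt n$. If $r\ge\rho$, convexity gives

$$
D(\beta)\ge\frac r\rho\,D\!\left(\alpha+\frac\rho r(\beta-\alpha)\right)\ge\frac r\rho\,c\rho^2=Zr .
$$

If $r<\rho$, we use $D(\beta)\ge0$. In both cases $D(\beta)\ge Z(r-\rho)$, and so

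$$
\ell_y(\beta)-\ell_y(\alpha)\le(Z-1)r-Z(r-\rho)=\frac{Z^2}{c}-r .\qquad\square
$$

## Appendix B. Proof of Lemma 2 (Bounds on the prior)

Let $G$ be the set of $y^*\in A$ such that $\|\hat\beta_\gamma(y^*)\|\le R$ for every $\gamma$. We first show that $\tilde m(G)\ge1/4$ for large $n$. We may assume $c\sqrt n\ge(1+B)^2$.

Given $t$, the sample $y^*$ follows the logistic model with coefficient vector $\alpha_t=(\log\frac t{1-t},0,\dots,0)^T$, which lies in every $S_\gamma$. The $\mathrm{Beta}(\frac12,\frac12)$ law gives mass $1/3$ to $[\frac14,\frac34]$. By (2) with $k=1$, the event

$$
\left\{\tfrac14\le t\le\tfrac34,\quad Z(y^*,\alpha_t)\le1+B\right\}
$$

has probability at least $\frac13\cdot\frac34=\frac14$. On this event $\|\alpha_t\|\le\log3\le R-1$ and $Z\le Z^2\le c\sqrt n$, so Lemma 1 gives

$$
\ell_{y^*}(\beta)-\ell_{y^*}(\alpha_t)\le\sqrt n\,\big(1-\|\beta-\alpha_t\|\big).
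$$

The right side is negative outside the closed unit ball around $\alpha_t$. Thus, on each $S_\gamma$, the function $\ell_{y^*}$ attains its maximum in that ball, and $y^*\in G$. It follows that $A$ is nonempty and $m^*(G)\ge\tilde m(G)\ge1/4$.

By (4), every Gaussian density in (1) is at most $B^{d_\gamma}\le B^{p+1}$, which proves the upper bound. If $y^*\in G$ and $\|\beta\|\le R$, then (4) shows that this density is at least $(c/\pi)^{d_\gamma/2}e^{-2B^2R^2}$. Summing over $y^*\in G$ proves the lower bound. $\square$

## Appendix C. Proof of Theorem 1 (Model selection consistency)

Let $Z=Z(y,\beta_T)$ and $d=d_{\gamma_T}$. We will take $C\ge c^{-2}$. If $Z>c\sqrt n$, the right side of (3) then exceeds one and there is nothing to prove. So assume $Z\le c\sqrt n$, and apply Lemma 1 with $\alpha=\beta_T$ to the integrals

$$
M_\gamma=\int_{S_\gamma}e^{\ell_y(\beta)-\ell_y(\beta_T)}\,\pi_\gamma(\beta)\,d\beta .
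$$

For the true model, integrate only over the ball $\|\beta-\beta_T\|\le n^{-1/2}$. With $\omega_d$ the volume of the unit ball in $\mathbb R^d$, the lower bounds in the two lemmas give

$$
M_{\gamma_T}\ge a\,\omega_d\,e^{-Z-B^2}\,n^{-d/2}.
$$

For $\gamma\ne\gamma_T$, the upper bound in Lemma 1 gives

$$
M_\gamma\le e^{Z^2/c}\,I_\gamma,\qquad I_\gamma=\int_{S_\gamma}e^{-\sqrt n\|\beta-\beta_T\|}\,\pi_\gamma(\beta)\,d\beta .
$$

The integral $I_\gamma$ does not involve $y$, and there are two cases.

- If $\beta_T\notin S_\gamma$, let $\varepsilon>0$ be its distance from $S_\gamma$. Since $\pi_\gamma$ is a probability density, $I_\gamma\le e^{-\varepsilon\sqrt n}$.
- If $\beta_T\in S_\gamma$, then $d_\gamma\ge d+1$. Lemma 2 and the substitution $v=\sqrt n(\beta-\beta_T)$ give $I_\gamma\le B^{p+1}n^{-d_\gamma/2}\int_{S_\gamma}e^{-\|v\|}\,dv$.

In both cases $I_\gamma=O(n^{-(d+1)/2})$. There are finitely many models, so for some constant $C_0$,

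$$
\Pr(\gamma\ne\gamma_T\mid y)\le\sum_{\gamma\ne\gamma_T}\frac{f(\gamma)M_\gamma}{f(\gamma_T)M_{\gamma_T}}\le C_0\,n^{-1/2}\,e^{Z+Z^2/c}.
$$

Since $Z\ge1$, this proves (3). By (2), $Z=O_P(1)$, and therefore $\Pr(\gamma\ne\gamma_T\mid y)=O_P(n^{-1/2})$.

Only the additional almost sure statement needs an outside result, the law of the iterated logarithm (Kolmogorov, 1929). It states that if $\eta_i$ are independent, centered and uniformly bounded, and $s_n^2=\sum_{i\le n}\operatorname{Var}\eta_i\to\infty$, then

$$
\limsup_{n\to\infty}\frac{|\sum_{i\le n}\eta_i|}{\sqrt{2s_n^2\log\log s_n^2}}=1\quad\text{almost surely.}
$$

The $j$-th coordinate of $\nabla\ell_y(\beta_T)$ is such a sum, with $s_n^2=nJ(\beta_T)_{jj}\in[2cn,B^2n]$ for large $n$. Hence $Z^2=O(\log\log n)$ almost surely, and the right side of (3) is at most $n^{-1/2}(\log n)^{O(1)}\to0$. $\square$

## Appendix D. Two variants of the prior

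Appendix C uses the prior only through its total mass and the bounds of Lemma 2. As a result, Theorem 1 also holds in the following two settings.

*Reciprocal weights.* Suppose the precision matrices in (1) are formed with the weights $1/\psi''(s)=2+2\cosh s\in[4,4e^{|s|}]$. A component with mean $\mu$ then has precision eigenvalues in $[4\lambda,\,4B^2e^{B\|\mu\|}]$. The set $G$ is unchanged, so the lower bound of Lemma 2 holds with a different constant. The density of the component is at most

$$
(2B)^{p+1}\exp\left\{\tfrac12(p+1)B\|\mu\|-2\lambda\|\beta-\mu\|^2\right\},
$$

which is bounded uniformly over all $\mu$ and all $\|\beta\|\le R$. This local upper bound suffices, because the region $\|\beta\|>R$ contributes at most $e^{-3\sqrt n}$ to $I_\gamma$.

*The robust LPEP.* Here each covariance matrix in (1) is multiplied by $\delta/n$, where $\delta$ is independent of $y^*$ and

$$
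\mathsf P(\delta+1>u)=\left(\frac{n+1}{d_\gamma u}\right)^{1/2}\qquad\text{for }u\ge\frac{n+1}{d_\gamma}.
$$

For $n\ge2p$ we always have $\delta/n\ge1/(2p+2)$, and $\delta/n\le7$ with probability at least $1/2$. Both bounds of Lemma 2 therefore hold with different constants.
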